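\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newcommand{\BP}{\mathrm{BP}[T]}
\newcommand{\Rin}{R^{\mathrm{in}}}
\newcommand{\Rmin}{R^{\min}}
\newcommand{\rs}{\mathsf{s}}
\newcommand{\ra}{\mathsf{a}}
\newcommand{\rb}{\mathsf{b}}
\newcommand{\rd}{\mathsf{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\blam}{\boldsymbol\lambda}
\newcommand{\boxrule}{\par\noindent\rule{\columnwidth}{0.5pt}\par}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{Linear Thresholds Can Destabilize Overlay Backpressure at Arbitrarily Small Load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An overlay router controls what enters a tunnel, but not what leaves it. Paschos and Modiano showed that backpressure is throughput optimal over non-overlapping tunnels if a tunnel is fed only while its backlog is below a large enough constant. They also proposed a variant whose threshold follows the differential backlog up to a cap. We study thresholds $T(w)$ that depend on the differential backlog $w$ and have a finite slope $\alpha=\lim T(w)/w$.
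For every $\alpha>0$ and $\delta>0$ we construct an overlay with non-overlapping FIFO tunnels, two sessions and bounded i.i.d.\ arrivals, whose backlog diverges almost surely at a load of at most $\delta$. In particular, the cap cannot be removed.
Conversely, over non-overlapping tunnels a threshold of slope zero is throughput optimal if, for large $w$, it is at least $(M+1)R-1$ for every tunnel with $M$ forwarders and bottleneck capacity $R$. This constant cannot be lowered in general.
Hence a nondecreasing threshold of finite slope is throughput optimal on all overlays with non-overlapping tunnels if and only if it is unbounded and sublinear.
\end{abstract}

\section{Introduction}

Backpressure routing \cite{TE92} achieves maximum throughput when every node takes part in it. In an overlay network only some nodes, the \emph{routers}, do so. They are joined by \emph{tunnels}, which are fixed paths through legacy \emph{forwarders}. Backpressure among the routers may keep feeding a tunnel that is already congested, and it then loses throughput \cite{Jones}.

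Paschos and Modiano \cite{PM} repaired this with a threshold. Their policy BP-T feeds a tunnel only while the tunnel holds at most a fixed number of packets. They proved it throughput optimal when tunnels do not overlap. Their threshold is quadratic in the tunnel length, and it depends on capacities inside the tunnel that the overlay may not know.

A natural alternative is to let the threshold grow with congestion. The second policy of \cite{PM}, BP-T2, feeds a tunnel only while the tunnel holds fewer packets than the differential backlog between its ends. The constant threshold is kept as a cap. In the simulations of \cite{PM} with overlapping tunnels, larger caps do better at high load, and dropping the cap would leave a policy with no parameter. \emph{We show that the cap cannot be dropped even when tunnels do not overlap, and that the resulting loss of throughput is not bounded by any constant factor.}

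The closest earlier result concerns the overlay backpressure heuristic OBP of \cite{Jones}, which has no cap and subtracts from each session's differential backlog that session's packets in flight. Rai, Singh and Modiano \cite{Rai} showed, by simulation and an informal argument, that OBP is unstable at load $0.8$ in a network with three sessions. Their example relies on overlapping tunnels. Both \cite{Rai} and \cite{Liang} go on to design other policies, which use information about the underlay. OBP coincides with uncapped BP-T2 when there is one session. With several sessions the two differ, and our example concerns the latter.

Instability through ever longer cycles of blocking goes back to Kumar and Seidman \cite{KS} and to Rybko and Stolyar \cite{RS}, and our example follows their pattern. FIFO networks can be unstable at arbitrarily small load if service times depend on the class \cite{Bramson94}, or if an adversary times the arrivals \cite{BGL,Andrews}. We have neither feature, and without them FIFO networks with fixed routes are stable below capacity \cite{Bramson96}. In our example the routing policy itself creates the bursts. Adaptive routing over FIFO queues is also known to allow endless cycling, in a different model of flows over time \cite{GHS}.

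We consider thresholds $T(w)$ of the differential backlog $w$ for which $T(w)/w$ has a finite limit, the \emph{slope}. Our main result is a construction. \emph{For every positive slope there are overlays with non-overlapping FIFO tunnels and two sessions that are unstable at an arbitrarily small fraction of their throughput region} (Theorem~\ref{th:main}). Standard fluid arguments then show that both a positive slope and a second session are needed (Theorem~\ref{th:pos}). We also lower the quadratic threshold of \cite{PM} to a linear one that cannot be reduced in general (Theorem~\ref{th:low}). Together these results identify the nondecreasing thresholds of finite slope that work on every overlay with non-overlapping tunnels.

\section{System Model}

We use the model of \cite{PM}.

\subsection{Routers and Tunnels}

The overlay is a directed graph $(\mathcal V,\mathcal E)$ of routers and tunnels. Tunnel $e=(i,j)$ is a physical path from $i$ to $j$ through $M_e\ge1$ forwarders. Link capacities are positive integers. The first link has capacity $\Rin_e$, and the smallest capacity on the path is $\Rmin_e$. Throughout the paper tunnels are \emph{non-overlapping}: each has its own input constraint, and each of its later links belongs to it alone.

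\subsection{Queueing Model}

Time is slotted and the system starts empty. Packets of session $c$ leave the network at their destination $d_c$. Exogenous arrivals are bounded, i.i.d.\ over slots, and independent across routers and sessions, with means $\blam=(\lambda_i^c)$.

At the start of slot $t$, router $i$ holds $Q_i^c(t)$ packets of session $c$, with $Q_{d_c}^c=0$. Tunnel $e$ holds $F_e(t)$ packets, of which $F_e^c(t)$ belong to session $c$. We write $X(t)$ for the total backlog of all routers and tunnels.

In each slot a routing policy moves at most $\Rin_e$ packets into tunnel $e$. A router that has fewer packets than the policy requests divides them arbitrarily among the requests.\footnote{In \cite{PM} such transmissions are padded with dummy packets. We send real packets only, so padding plays no part in the instability.} A packet crosses at most one link per slot.

\subsection{Forwarding Inside Tunnels}

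Forwarders are work-conserving. They may serve sessions in any order unless FIFO is specified. The next lemma sharpens \cite[Lemma~1]{PM}, by the usual min-plus description of a tandem \cite{LBT}.

\begin{lemma}[Output of a Tunnel]\label{lem:tunnel}
Under any routing policy, tunnel $e$ emits at most $\Rmin_e$ packets per slot. If it emits fewer in slot $t$, then
\begin{itemize}
\item[(i)] $F_e(t)<(M_e-1)\Rin_e+\Rmin_e$;
\item[(ii)] fewer than $\Rmin_e$ packets entered it in slot $t-M_e$, and $F_e(t-M_e)\le(M_e+1)\Rmin_e-1$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{app:tunnel}.\end{proof}

\section{Threshold Selection Problem Formulation}

\begin{definition}[Stability]
The system is stable if its average backlog, $\limsup_{\tau\to\infty}\frac1\tau\sum_{t<\tau}\E X(t)$, is finite.
\end{definition}

We call $\blam$ \emph{strictly feasible} if there are $\epsilon>0$ and flows $f_e^c\ge0$ with $\sum_c f_e^c\le\Rmin_e$ and
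\begin{equation}\label{eq:region}
\lambda_i^c+\epsilon+\sum_{e\text{ into }i}f_e^c\le\sum_{e\text{ out of }i}f_e^c
\quad\text{for all $c$, $i\ne d_c$}.
\end{equation}
The closure of the set of these vectors is the throughput region $\Lambda$ \cite{PM}. A policy is \emph{maximally stable}, or throughput optimal, if it is stable whenever $\blam$ is strictly feasible. The \emph{load} is at most $\delta$ if $\blam\in\delta\Lambda$.

A \emph{threshold} is a function $T$ from the positive to the nonnegative integers. It defines the following policy.

\boxrule
\centerline{\textbf{Backpressure with Threshold $T$ ($\BP$)}}
\boxrule
In slot $t$, for each tunnel $e=(i,j)$, compute
\[
W_e(t)=\max_c\,[Q_i^c(t)-Q_j^c(t)].
\]
If $W_e(t)>0$ and $F_e(t)\le T(W_e(t))$, send $\Rin_e$ packets of a maximizing session into $e$, breaking ties in any way. Otherwise send nothing.
\boxrule

A constant threshold gives BP-T. The threshold $\min\{T_{\rm cap},w-1\}$ gives BP-T2, and $T(w)=w-1$ gives BP-T2 without its cap.

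\begin{definition}[Slope]
A threshold has slope $\alpha\in[0,\infty)$ if $T(w)/w\to\alpha$ as $w\to\infty$.
\end{definition}

Every nonnegative concave function, rounded down, has a slope. BP-T and BP-T2 have slope $0$, and uncapped BP-T2 has slope $1$. We ask which thresholds with a slope make $\BP$ maximally stable.

\section{The Destabilizing Overlay}

\begin{theorem}[Instability at Arbitrarily Small Load]\label{th:main}
Let $\alpha>0$ and $0<\delta<1$. There is a strongly connected overlay, in which every tunnel has one FIFO forwarder of its own, and there are two sessions with bounded i.i.d.\ arrivals and $\blam\in\delta\Lambda$, such that for every threshold $T$ of slope $\alpha$ the policy $\BP$ has
\[
X(t)\to\infty\ \text{almost surely},\qquad \liminf_{t\to\infty}\frac{\E X(t)}{t}>0 .
\]
For fixed $\alpha$, the number of routers is polynomial in $1/\delta$.
\end{theorem}
\begin{proof}The overlay is described below and analyzed in Appendix~\ref{app:main}.\end{proof}

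\subsection{Construction}

Put $\rho=\min\{\delta/4,\,1/2000\}$ and $K=4\lceil75/\rho^2\rceil$. Let $m$ be a large integer, and put
\[
\sigma=\alpha m^2,\qquad \kappa=\lfloor\sigma\rfloor,\qquad R_0=\lceil7K\alpha m\rceil+6 .
\]
A large integer $R_\infty\ge K$ is chosen after all the other parameters. In this overlay \emph{all traffic and backlogs are measured in units of $m^2$ packets}.

\boxrule
\centerline{\textbf{The Overlay of Theorem~\ref{th:main}}}
\boxrule
\noindent\textbf{Routers.} There are three \emph{clusters} $\rs,\ra,\rb$, with $\kappa$, $m$ and $m$ routers respectively. There is also a router $\rd$, and a \emph{line} of routers $1,\dots,2K$.

\noindent\textbf{The bundle.} A tunnel leads from every router of $\ra$ to every router of $\rb$. Its first link has capacity $R_0/m^2$ and its second has capacity $6/m^2$. So the bundle has total input capacity $R_0$ and total output capacity $6$.

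\noindent\textbf{Plain tunnels.} Every other tunnel has two links of equal capacity. If it starts or ends at a cluster, it is attached to one fixed router of that cluster.
\begin{itemize}
\item Capacity $1$: the path $\rb\to1\to2\to\dots\to2K\to\rs$. Its $K$ tunnels $(2i-1,2i)$ are the \emph{gates}.
\item Capacity $K/4$: the \emph{exit} $\ra\to\rd$.
\item Capacity $R_\infty$ (\emph{wide} tunnels): a directed cycle through each cluster; $\rs\to2i-1$ and $2i\to\ra$ for $1\le i\le K$; $\rb\to\rd$; and $\rd\to\ra$.
\end{itemize}

\noindent\textbf{Sessions.} Session 1 goes from one router of $\rs$ to $\rd$, at rate $\rho K$. Session 2 goes from one router of $\ra$ to router $2K$, at rate $\rho$. In each slot a session receives either nothing or a batch of size $3K$. The batch probabilities are $\rho/3$ and $\rho/(3K)$ respectively.
\boxrule

All capacities are whole numbers of packets, and the overlay is strongly connected. To bound the load, send $1/4$ of session 1 through each gate and on through the exit. Send $1/4$ of session 2 through the bundle and along the line. This shows $(K/4,1/4)\in\Lambda$, so the load is at most $4\rho\le\delta$.

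\subsection{How the Instability Arises}

This subsection is informal. The two sessions share the gates, but session 1 uses them in parallel and session 2 uses them in series. A stream of session 2 at rate $1$ can therefore deny capacity $K$ to session 1.

The bundle magnifies the slope. At differential backlog $w$ it holds about $\alpha m^2w$, while the routers at its ends need only $O(mw)$ to maintain that difference. For large $m$ it therefore takes in almost all traffic that is held up at $\ra$, however small $\alpha$ is.

Suppose that $\rs$ holds a backlog $n$ of session 1 and little else is present. Three phases follow.
\begin{enumerate}
\item Session 1 crosses the gates at a rate near $K$, four times the capacity of the exit. A constant fraction of $n$ overflows into the bundle.
\item The bundle needs time of order $n$ to emit this overflow. Meanwhile an amount of order $\rho n$ of session 2 queues behind it, as one unmixed block.
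\item The block comes out and raises the queues of $\rb$ far above those of the much larger cluster $\rs$. Backpressure then gives every gate to session 2 for a time of order $\rho n$. Session 1 builds a new backlog of order $\rho^2Kn$.
\end{enumerate}
Our choice of $K$ makes the new backlog exceed $3n$, and the cycle repeats.

A cap restores stability, but raising it is harmful in this overlay.

\begin{corollary}[Cost of a Large Cap]\label{cor:cap}
Take the overlay and arrivals of Theorem~\ref{th:main} with $\alpha=1$. The average backlog of BP-T2 tends to infinity as $T_{\rm cap}\to\infty$.
\end{corollary}
\begin{proof}See the end of Appendix~\ref{app:main}.\end{proof}

\section{The Maximally Stable Thresholds}

For a given overlay define
\[
T^*=\max_{e\in\mathcal E}\,(M_e+1)\Rmin_e-1 .
\]

\begin{theorem}[Stable Thresholds]\label{th:pos}
Fix an overlay with non-overlapping tunnels and work-conserving forwarders, and arrivals with strictly feasible $\blam$. There is $\alpha_0>0$ such that $\BP$ is stable whenever $\liminf_w T(w)\ge T^*$ and $T$ has slope at most $\alpha_0$. If there is only one session, any slope is allowed.
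\end{theorem}
\begin{proof}See Appendix~\ref{app:pos}.\end{proof}

So the overlay in Theorem~\ref{th:main} needs two sessions, and no single instance serves for all $\alpha>0$. The case of slope zero contains the main theorem of \cite{PM}, with a smaller threshold. It also covers BP-T2, whose maximal stability is stated there without proof. The case of one session shows that OBP is maximally stable for a single session over non-overlapping tunnels.

The quantity $T^*$ is essentially the bandwidth-delay product familiar from window flow control \cite{LBT}. In general it cannot be reduced by even one packet.

\begin{theorem}[Smallest Threshold]\label{th:low}
Let $M,R\ge1$, and let $T$ be eventually equal to a constant smaller than $(M+1)R-1$. Then $\BP$ is not maximally stable on a single tunnel with $M$ forwarders, input capacity $R+1$, and all other capacities $R$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:low}.\end{proof}

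\begin{corollary}[Universal Thresholds]\label{cor:iff}
Let $T$ be nondecreasing and have a finite slope. Then $\BP$ is maximally stable on every overlay with non-overlapping tunnels and work-conserving forwarders if and only if $T(w)\to\infty$ and $T(w)/w\to0$.
\end{corollary}
\begin{proof}
Theorem~\ref{th:pos} gives sufficiency. Theorem~\ref{th:main} excludes a positive slope. A bounded nondecreasing threshold is eventually constant, and Theorem~\ref{th:low} with large $M$ excludes it.
\end{proof}

For example, $T(w)=\lfloor\sqrt w\rfloor$ is maximally stable on all such overlays, and it needs no knowledge of tunnel lengths or remote capacities. The threshold $\lfloor w/1000\rfloor$ does not guarantee any fixed fraction of the throughput region.

\section{Conclusions}

Over non-overlapping tunnels, the threshold of BP-T can be lowered to $T^*$, and it can be allowed to grow at any sublinear rate. In general it can go no further in either direction. A smaller constant can lose throughput on a single tunnel. Linear growth can lose all but an arbitrarily small fraction of it, with two sessions and FIFO forwarders.

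Our construction uses FIFO order in the bundle and a threshold on the total tunnel backlog. We do not know whether the same loss occurs under every forwarding discipline. We have not treated superlinear thresholds, or per-session thresholds with several sessions.

\appendices

\section{Proof of Lemma~\ref{lem:tunnel}}\label{app:tunnel}

Drop the index $e$ and write $R=\Rmin$. Let $O_0(t)$ count the packets that entered the tunnel before slot $t$, and $O_k(t)$ those that left forwarder $k$ before slot $t$. All counts are zero for $t\le0$, and $F=O_0-O_M$.

If the link out of forwarder $k$ has capacity $R_k$, work conservation gives $O_k(t+1)=\min\{O_k(t)+R_k,\,O_{k-1}(t)\}$. Hence
\[
O_k(t)=\min_{s\le t-1}\{O_{k-1}(s)+R_k(t-1-s)\}.
\]
Also $O_0(t)=\min_{s\le t}\{O_0(s)+\Rin(t-s)\}$. Composing these identities gives $O_M(t)=\min_{s\le t-M}\{O_0(s)+R(t-M-s)\}$, and so
\begin{equation}\label{eq:minplus}
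O_M(t+1)=\min\{O_M(t)+R,\ O_0(t+1-M)\}.
\end{equation}
Thus at most $R$ packets leave per slot.

If fewer leave in slot $t$, then $O_M(t+1)=O_0(t+1-M)$. In that case
\[
F(t)=[O_0(t)-O_0(t+1-M)]+[O_M(t+1)-O_M(t)],
\]
which gives (i). Since $O_M(t)\le O_0(t-M)$, the input in slot $t-M$ is at most $O_M(t+1)-O_M(t)<R$. Finally,
\[
F(t-M)\le O_M(t+1)-O_M(t-M)\le(M+1)R-1,
\]
which gives (ii).\hfill$\square$

\section{Fluid Limits}\label{app:fluid}

We use fluid limits in the manner of \cite{RS,Dai}. Consider sample paths indexed by numbers $n\to\infty$. Each follows any routing policy before some slot $u_n$ and follows $\BP$ from then on, with $X(u_n)\le n$. For each backlog $Z$, and each cumulative count $Z$ started at $u_n$, form $Z(u_n+\lfloor nt\rfloor)/n$. Increments per slot are bounded, so along a subsequence these functions converge, uniformly on compact sets, to Lipschitz functions. We call the result a \emph{fluid limit}.

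The limit of $Q_i^c$ is the \emph{level} $q_i^c$. Limits of other backlogs carry a bar. Session $c$ enters tunnel $e=(i,j)$ at rate $\mu_e^c$ and leaves it at rate $\phi_e^c$. Its \emph{drop} across $e$ is $q_i^c-q_j^c$, and
\[
w_e=\max\{0,\ \max_c\,(q_i^c-q_j^c)\}.
\]
Statements about rates and derivatives hold at almost every time.

\begin{lemma}[Fluid Rules]\label{lem:fluid}
Let $T$ have slope $\alpha$ and $\liminf T\ge T^*$. Every fluid limit satisfies the following.
\begin{itemize}
\item[(F1)] $\mu_e^c>0$ only if $q_i^c-q_j^c=w_e$ and $\bar F_e\le\alpha w_e$.
\item[(F2)] $\sum_c\mu_e^c=\Rin_e$ if $\bar F_e<\alpha w_e$.
\item[(F3)] $\sum_c\phi_e^c\le\Rmin_e$, with equality if $\bar F_e>0$ or $w_e>0$.
\item[(F4)] If $e$ is FIFO and emits at most $\bar F_e(t)$ during $[t,t']$, then at most $\bar F^c_e(t)$ of this belongs to session $c$.
\end{itemize}
\end{lemma}
\begin{proof}
A strict inequality between limit functions at time $t$ holds in the prelimit, with a margin of order $n$, at all scaled times near $t$. Moreover $T(W)=\alpha W+o(n)$ uniformly over $W=O(n)$. This gives (F1). It also gives (F2), because when $w_e>0$ the chosen session has a queue of order $n$ and cannot run short.

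In (F3) the inequality is part of Lemma~\ref{lem:tunnel}. If $\bar F_e>0$, part (i) of that lemma rules out a smaller output. If $w_e>0$, then near $t$ the router sends $\Rin_e$ packets whenever $F_e\le T^*$, so part (ii) rules it out.

Under FIFO, the output of session $c$ over an interval is at most its initial content, plus the amount by which the total output exceeds the initial total content. This inequality passes to the limit and gives (F4).
\end{proof}

Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. In particular, for Lipschitz $\theta$,
\begin{equation}\label{eq:count}
\frac{d}{dt}\sum_v(q_v^c-\theta)^+=\sum_{v:\,q_v^c>\theta}(\dot q_v^c-\dot\theta).
\end{equation}
We bound such sums by counting what enters and leaves the set of routers on the right.

Given a constant $\Theta$, call the arrivals in the next $\lceil\Theta n\rceil$ slots \emph{$\zeta$-typical} if all their partial sums are within $\zeta n$ of their means. By Hoeffding's inequality and a union bound, conditionally on the past at any stopping time,
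\begin{equation}\label{eq:hoeffding}
\Pr(\text{not $\zeta$-typical})\le C\,n\,e^{-n/C}\qquad(n\ge1),
\end{equation}
where $C$ does not depend on $n$.

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

Lemma~\ref{lem:fluid} applies because $\alpha>0$ forces $T(w)\to\infty$. In the next three subsections we consider a fluid limit that starts empty, during the time interval $[0,2]$. Each session arrives at rate at most $3K$, so it has at most $6K$ of fluid.

Write $x_v$ and $y_v$ for the levels of sessions 1 and 2. Let $\bar P=\sum_vx_v$. Let $\bar F$ be the total backlog of the bundle, and $\bar X^{(2)}$ the total backlog of session 2. Session 2 never enters $\rs$, because the only tunnel into $\rs$ starts at its destination.

A plain tunnel never holds more than one slot's worth of packets. So it stores no fluid, and by (F1) and (F3) it obeys the following rule, which we use throughout.
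\begin{quote}
A plain tunnel carries a session only if that session's drop equals $w_e$, and hence never to a higher level. It runs at full capacity if $w_e>0$.
\end{quote}

The constants in $O(1/m)$ are bounded by fixed polynomials in $K$ and $1/\alpha$, and they do not depend on $R_0$ or $R_\infty$. We take $m$ so large that $m>2K$, that $\kappa\ge2$, and that each of the finitely many $O(1/m)$ terms below is smaller than $\rho/K$. This gives the stated bound on the number of routers. Put
\[
\beta=7K/\kappa,\qquad\text{so that}\quad m\beta=O(1/m).
\]

\subsection{Levels}

\begin{lemma}[Levels]\label{lem:levels}
\leavevmode
\begin{itemize}
\item[(a)] A wide tunnel carries a session only between equal levels. Each session has a common level on each cluster. Moreover $x_\rb=0$, $x_\rs\le x_{2i-1}$, $x_{2i}\le x_\ra$ and $y_\rb\le y_\rd\le y_\ra$.
\item[(b)] For constant $\theta\ge0$, the sum $\sum_v(x_v-\theta)^+$ does not increase while $x_\rs\le\theta$. Every router has $x_v<\beta$ and $y_v\le6K/m$.
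\item[(c)] Each of $\dot x_\ra,\dot y_\ra,\dot y_\rb$ is at most $6K/m$.
\item[(d)] All tunnels of the bundle have the same backlog. While $\bar F>0$, the bundle emits at rate $6$, session 1 enters it only if $\sigma x_\ra\ge\bar F$, and session 2 enters it only if $y_\ra>y_\rb$.
\item[(e)] Always $m\dot y_\rb\ge-1$. If $\bar F>0$ and the bundle emits only session 2, then $m\dot y_\rb\ge1$.
\item[(f)] $\bar F\ge\sigma\max\{x_\ra,\ y_\ra-y_\rb\}$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $\mathcal K$ be the polyhedral cone of vectors $p$ with $p^c_{d_c}=0$ and $p_i^c\le p_j^c$ for all $c$ and all wide tunnels $(i,j)$. Let $p$ be the Euclidean projection of $q$ onto $\mathcal K$. Hoffman's bound \cite{Hoffman} says that the distance to a nonempty polyhedron is at most a constant times the largest violation of its constraints. Hence $\|q-p\|\le C_1\sum_{e\text{ wide}}w_e$.

The derivative of $\frac12\|q-p\|^2$ is $\langle q-p,\dot q\rangle$. A wide tunnel $e=(i,j)$ contributes to it
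\[
-\sum_c\mu_e^c\big[(q_i^c-q_j^c)-(p_i^c-p_j^c)\big]\le-R_\infty w_e .
\]
Arrivals and the other tunnels contribute at most $C_2\|q-p\|$. Neither $C_1$ nor $C_2$ depends on $R_\infty$, and we choose $R_\infty\ge C_1C_2$. Then the distance never increases, so it stays zero. Thus $w_e=0$ on wide tunnels, and all claims in (a) follow.

(b) While $x_\rs\le\theta$, the set $\{v:x_v>\theta\}$ avoids $\rs$ and $\rb$. It therefore receives no session 1 from outside, and \eqref{eq:count} gives the first claim. Since $x_\rs\le6K/\kappa$ and the limit starts empty, all $x_v\le6K/\kappa$. Likewise $y_\ra,y_\rb\le6K/m$, so the set $\{v:y_v>6K/m\}$ receives no session 2 and stays empty.

(c) Take the set of all routers at which the session has the same level as on the given cluster. It has at least $m$ members, and their levels have a common derivative. By (a) it receives this session only from arrivals and from tunnels that are not wide. Their total rate is at most $3K+(2K+1)+K/4+6\le6K$.

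(d) By (a), all tunnels of the bundle have the same value $w_e=w:=\max\{x_\ra,y_\ra-y_\rb\}$. Suppose $\bar F_e>\bar F_{e'}$ for two of them. Then $e$ emits at full rate. Also, either $\bar F_e>\alpha w$ and $e$ receives nothing, or $\bar F_{e'}<\alpha w$ and $e'$ receives at full rate. So the difference cannot grow, and it stays zero. The remaining claims are (F3) and (F1).

(e) Let $U$ consist of the routers in $\rb\cup\{\rd\}\cup\ra$ at which $y_v=y_\rb$, so that $m\le|U|\le3m$. By (a), session 2 can leave $U$ only on the tunnel $\rb\to1$, at rate at most $1$, or into the bundle.

If $\bar F=0$, the bundle returns session 2 to $U$ as fast as it takes it in. If $\bar F>0$, it takes none from $U$, by (d). Hence $|U|\dot y_\rb\ge-1$. In the special case of (e) we get $|U|\dot y_\rb\ge6-1$.

(f) By (c) and (e), $\sigma\dot w\le7K\alpha m$. Whenever $\bar F<\sigma w$, rule (F2) makes $\bar F$ grow at rate at least $R_0-6\ge7K\alpha m$. So $(\sigma w-\bar F)^+$ stays zero.
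\end{proof}

By (b), the routers outside $\rs$ hold $O(1/m)$ of session 1, and the line and $\rd$ hold $O(1/m)$ of session 2. Note also that
\begin{equation}\label{eq:cut}
\parbox{0.82\columnwidth}{the gates are the only tunnels that leave the set formed by $\rs$ and the odd routers of the line.}
\end{equation}

\subsection{Flows}

For a time interval $J$, let $D(J)$ be the amount of session 2 delivered during $J$. Let $\gamma(t)$ be the total rate of session 2 on those of the gates and the exit across which its drop is positive. Call a time \emph{busy} if $x_\rs>0$ or $x_\ra>0$.

\begin{lemma}[Flows]\label{lem:flows}
Suppose that the sessions arrive at rates $\rho K$ and $\rho$ during $J$.
\begin{itemize}
\item[(a)] $\int_J\gamma\le K\,D(J)+O(1/m)$.
\item[(b)] In $J$ we have $d\bar P/dt\le\rho K$, and $d\bar P/dt\le\gamma-K/5$ at busy times.
\item[(c)] If $\bar F>0$ in the interior of $J$, then at most $3|J|+O(1/m)$ of session 2 enters the bundle during $J$.
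\item[(d)] If $y_\rb>2K\beta$ in the interior of $J$, then $D(J)\ge|J|-O(1/m)$, and the gates carry $O(1/m)$ of session 1 during $J$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $r(t)$ for the delivery rate of session 2.

(a) The last gate carries exactly $D(J)$ of session 2. For another gate $(j,j+1)$, let $\gamma_j$ be its contribution to $\gamma$, and put
\[
\Psi=\sum_{v=1}^{j}(y_v-y_\rb)^++\sum_{v=j+1}^{2K-1}(y_\rb-y_v)^+ .
\]
Let $U^+$ and $U^-$ be the sets of routers with a positive term in the first and the second sum. The set $U^+$ receives no session 2 from outside. Since $y_\ra\ge y_\rb$, the set $U^-$ loses session 2 only by delivery. If $y_j>y_{j+1}$, then $j\in U^+$ or $j+1\in U^-$. Therefore
\[
\dot\Psi\le2K|\dot y_\rb|+r-\gamma_j .
\]
Both $\Psi$ and $|\dot y_\rb|$ are $O(1/m)$ by Lemma~\ref{lem:levels}. Hence $\int_J\gamma_j\le D(J)+O(1/m)$.

For the exit, note that no session 2 leaves $\rd$ while $y_\ra>y_\rd$. So the contribution of the exit to $\gamma$ is at most $6K/m-\frac{d}{dt}(y_\ra-y_\rd)$. The integral of this is $O(1/m)$.

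(b) The set $U=\{v:x_v>0\}$ receives session 1 only through arrivals, which gives the first bound. If $x_\ra>0$, the exit leaves $U$ and runs at full capacity $K/4$. If $x_\ra=0<x_\rs$, all $K$ gates leave $U$ and run at full capacity. In both cases any session 2 on these tunnels has a positive drop and is counted in $\gamma$. So $d\bar P/dt\le\rho K-K/4+\gamma\le\gamma-K/5$.

(c) Put $\Psi=\sum_v(y_v-y_\rb)^+$, summed over all routers. By Lemma~\ref{lem:levels}(f), $\Psi\le m\bar F/\sigma+O(1/m)=O(1/m)$. The set $\{v:y_v>y_\rb\}$ has at most $2m$ members and receives session 2 only through arrivals. By Lemma~\ref{lem:levels}(d) it supplies all of session 2 that enters the bundle. If that input has rate $\mu$, then Lemma~\ref{lem:levels}(e) gives $\dot\Psi\le\rho-\mu+2$. Integrate over $J$.

(d) Put $\theta_v=(2K-v)\beta$ for $0\le v\le2K$, regarding $\rb$ as router $0$. Let
\[
\Psi=\sum_{v=1}^{2K-1}(\theta_v-y_v)^+,
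\]
and let $U$ be the set of routers with a positive term.

Consider a maximal run of consecutive routers in $U$. On the unit tunnel entering the run, session 2 has a drop larger than $\beta$ and session 1 has a smaller one. So the run receives session 2 at rate $1$. It loses none to $\ra$, because $y_\ra>\theta_0$, and it loses at most $1$ along the line. Thus no run has a net loss.

If $2K-1\in U$, the last run gains $1-r$. Otherwise $y_{2K-1}\ge\beta$, and so $r=1$. In either case $\dot\Psi\le-(1-r)$. Since $\Psi\le4K^2\beta$, the bound on $D(J)$ follows.

The part of the line beyond a gate receives session 2 only through that gate, and it stores $O(1/m)$. So each gate carries at least $|J|-O(1/m)$ of session 2. This leaves $O(1/m)$ for session 1.
\end{proof}

\subsection{One Cycle}

\begin{lemma}[Growth over One Cycle]\label{lem:cycle}
Suppose that at some time $t_0\le1$ we have
\[
\bar P=1,\qquad \bar X^{(2)}\le\rho/K,\qquad \bar X\le2,
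\]
and that the sessions arrive at rates $\rho K$ and $\rho$ during $[t_0,t_0+1]$. Then at some time in $(t_0,t_0+1)$ we have
\[
\bar P\ge4,\qquad \bar X-\bar P\le\rho/K,
\]
and $\bar X\ge\rho/25$ from $t_0$ until that time.
\end{lemma}
\begin{proof}
Measure time from $t_0$.

\emph{Phase 1: session 1 overflows into the bundle.}
We have $D([0,t])\le\rho/K+\rho t$. If all of $[0,t)$ is busy, Lemma~\ref{lem:flows}(a,b) gives
\[
0\le\bar P(t)\le1+\rho-(1/5-\rho)Kt+O(1/m).
\]
So the first time $t_1$ that is not busy satisfies $t_1\le6/K$. The amount of session 2 that is present at time $0$ or arrives by $t_1$ is at most
\[
\nu:=7\rho/K .
\]

By \eqref{eq:cut}, $\kappa x_\rs\ge1/2-O(1/m)$ throughout $J=[0,1/(2K)]$. In particular $J\subset[0,t_1]$. There are two cases.

If $x_\ra\ge x_\rs$ at some time in $J$, then at that time $\bar F\ge1/2-O(1/m)$ by Lemma~\ref{lem:levels}(f).

Otherwise session 1 has a positive drop across every gate throughout $J$. The gates then run at full capacity, and by Lemma~\ref{lem:flows}(a) they carry at least $1/2-7\rho-O(1/m)$ of session 1. This fluid enters the set formed by $\ra$ and the even routers. That set stores $O(1/m)$ of it. It cannot pass the fluid to $\rs$ or to an odd router, whose levels are higher. The exit removes at most $1/8$. So the bundle receives at least $3/8-7\rho-O(1/m)$.

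In both cases the bundle emits at most $36/K$ before $t_1$. The total arrivals before $t_1$ are at most $7\rho$. Hence
\[
Z:=\bar F(t_1)\in[1/3,\,3],
\]
and $\bar X\ge1/3-7\rho$ on $[0,t_1]$.

\emph{Phase 2: session 2 queues behind the overflow.}
Put $t_2=t_1+Z/6\le0.51$. By Lemma~\ref{lem:levels}(d) and (F4), during $[t_1,t_2]$ each tunnel of the bundle emits exactly what it held at $t_1$, session by session. Session 2 reaches $\rb$ and the line only through the bundle. Consequently
\begin{equation}\label{eq:little2}
D([t_1,t_2])\le\nu,\qquad my_\rb\le\nu\ \text{ on }[t_1,t_2].
\end{equation}

Since $y_\rd\le y_\ra\le y_\rb+\bar F/\sigma$, the set $\ra\cup\{\rd\}$ holds at most $2\nu+O(1/m)$ of session 2. It receives the arrivals of that session, and its only way out is the bundle. So for $t\in[t_1,t_2]$,
\begin{align}
\bar F(t)&\ge Z-(6-\rho)(t-t_1)-2\nu-O(1/m)\notag\\
&\ge\rho/18-2\nu-O(1/m)\ge\rho/20 .\label{eq:Flow}
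\end{align}

We claim that no session 1 enters the bundle in this phase. At a time that is not busy, only odd routers hold session 1, so $\bar P\le K\beta$. If such a time is followed by a busy interval of length $\tau$ inside $[t_1,t_2]$, then Lemma~\ref{lem:flows}(a,b) and \eqref{eq:little2} give $K\tau/5\le7\rho+O(1/m)$. During that interval $\bar P$ grows by at most $\rho K\tau$. Thus $\bar P\le36\rho^2$ on $[t_1,t_2]$.

Now apply Lemma~\ref{lem:levels}(b) from time $t_1$, with $\theta=36\rho^2/\kappa$. It gives $m(x_\ra-\theta)\le\bar P(t_1)\le K\beta$. Since $\sigma\le2\kappa$ and $\rho\le1/2000$,
\[
\sigma x_\ra\le72\rho^2+O(1/m)<\rho/20 .
\]
By \eqref{eq:Flow} and Lemma~\ref{lem:levels}(d), the claim follows. At time $t_2$ the bundle therefore holds only session 2, in an amount
\[
N:=\bar F(t_2)\in[\rho/20,\ \rho].
\]

\emph{Phase 3: session 2 blocks the gates.}
By (F4), the bundle emits only session 2 during the next $N/6$ units of time, and it is nonempty until that period ends. Lemma~\ref{lem:levels}(e) gives
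\[
my_\rb(t)\ge\min\{t-t_2,\ t_2+N/3-t\}\quad\text{for }t\in[t_2,1].
\]
Put $\xi=2Km\beta=O(1/m)$. Let $t_3$ be the largest $t\le1$ such that $y_\rb>2K\beta$ on $(t_2+\xi,t)$. Then
\begin{equation}\label{eq:long}
t_3-t_2\ge N/3-\xi .
\end{equation}
Since $D([0,1])\le2\rho$, Lemma~\ref{lem:flows}(d) gives $t_3-t_2\le2\rho+O(1/m)$. So $t_3<1$, and $y_\rb(t_3)=2K\beta$.

By the same lemma, the gates carry $O(1/m)$ of session 1 during $[t_2,t_3]$. By \eqref{eq:cut},
\begin{equation}\label{eq:grow}
\bar P(t)\ge\rho K(t-t_2)-O(1/m)\quad\text{on }[t_2,t_3].
\end{equation}
With \eqref{eq:long} and $\rho^2K\ge300$, this gives $\bar P(t_3)\ge5-O(1/m)\ge4$.

It remains to bound the rest of the backlog. Session 1 reaches $\ra$ and the even routers only through the gates. So $O(1/m)$ of it enters the bundle during $[t_2,t_3]$. By Lemma~\ref{lem:flows}(c), $\bar F$ falls by at least $3|J|-O(1/m)$ over any subinterval $J$ in whose interior it is positive.

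If $\bar F$ has a zero in $[t_2,t_3]$, apply this from the last zero. Otherwise apply it to $[t_2,t_3]$ and use \eqref{eq:long}. Either way $\bar F(t_3)=O(1/m)$. At that time $my_\rb=\xi$ and $my_\ra\le\xi+m\bar F/\sigma$. Hence $\bar X-\bar P=O(1/m)\le\rho/K$ at $t_3$.

Finally, $\bar F(t)\ge N-6(t-t_2)$ on $[t_2,t_3]$. Adding \eqref{eq:grow} gives $\bar X\ge N-O(1/m)\ge\rho/25$ there. Phase 1 and \eqref{eq:Flow} give the same bound on $[0,t_2]$.
\end{proof}

\subsection{Completing the Proof}

\begin{lemma}[Escape]\label{lem:escape}
For each $B$ there are $p>0$ and $\tau_0$ with the following property. Suppose that $X(u)\le B$ and that $\BP$ is used from slot $u$ on. Then, whatever the past and the tie-breaking rule, with conditional probability at least $p$ we have $X(u+\tau)\ge\rho\tau/60$ for all $\tau\ge\tau_0$.
\end{lemma}
\begin{proof}
Count slots from $u$. Let $P(t)$ be the backlog of session 1 at the routers, and $X^{(2)}(t)$ the total backlog of session 2. Call slot $t$ \emph{primed} if
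\[
t\le P(t),\qquad X^{(2)}(t)\le\rho P(t)/K,\qquad X(t)\le2P(t).
\]
A primed slot $t$ with $P(t)=n$ \emph{succeeds} if there is a primed slot $t'\in(t,t+n]$ with $P(t')\ge3n$ and $X\ge\rho n/30$ on $[t,t']$.

We claim that there are $\zeta>0$ and $n_0$ such that every primed slot with $n\ge n_0$ succeeds, provided that the arrivals of the next $\lceil n\rceil$ slots are $\zeta$-typical. If not, there are counterexamples with $\zeta\to0$ and $n\to\infty$. Along a subsequence, $t/n$ converges to some $t_0\le1$, and the paths converge to a fluid limit. This limit starts empty and satisfies the hypotheses of Lemma~\ref{lem:cycle}. So for large $n$ there is $t'\in(t,t+n]$ with
\[
P(t')\ge3n,\qquad X(t')-P(t')\le2\rho n/K,
\]
and with $X\ge\rho n/30$ on $[t,t']$. As $t'\le2n$, slot $t'$ is primed. This is a contradiction.

With positive probability, each of the first $\tau_0$ slots brings a batch of session 1 and none of session 2. By \eqref{eq:cut}, and because plain tunnels have bounded contents, $P(\tau_0)$ is then at least $2K\tau_0$ minus a constant. Also $X(\tau_0)\le3K\tau_0+B$ and $X^{(2)}(\tau_0)\le B$. So slot $\tau_0$ is primed if $\tau_0$ is large.

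Now iterate, passing each time to the first slot $t'$ that witnesses success. These slots are stopping times, and $n$ at least triples at every step. By \eqref{eq:hoeffding}, for large $\tau_0$ the failure probabilities sum to at most $1/2$. If no step fails, every slot $\tau\ge\tau_0$ lies in some interval $[t,t']$, on which $\tau\le2n$ and $X\ge\rho n/30$.
\end{proof}

Taking $u=0$ gives $\liminf\E X(t)/t>0$. Let $E$ be the event that $X(t)\to\infty$. By L\'evy's zero-one law, the conditional probability of $E$ given the first $u$ slots tends to zero almost surely outside $E$. But outside $E$ there is an integer $B$ with $X(u)\le B$ infinitely often. At those slots the conditional probability is at least the constant $p$ of Lemma~\ref{lem:escape}. Hence $\Pr(E)=1$, and Theorem~\ref{th:main} is proved.\hfill$\square$

\begin{proof}[Proof of Corollary~\ref{cor:cap}]
Suppose that the average backlog is at most $B/2$ for arbitrarily large caps. Take $p$ and $\tau_0$ from Lemma~\ref{lem:escape} for $T(w)=w-1$, and fix $\tau\ge\tau_0$ with $p\rho\tau>60B$.

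After a slot with $X(u)\le B$, the backlog stays below a constant for $\tau$ slots. If the cap exceeds this constant, BP-T2 acts as $\BP$ during those slots. Therefore
\[
\E X(u+\tau)\ge\frac{p\rho\tau}{60}\,\Pr(X(u)\le B).
\]
By Markov's inequality, the time averages of $\Pr(X(u)\le B)$ have lower limit at least $1/2$. So the average backlog exceeds $B/2$, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{th:pos}}\label{app:pos}

We first find $\Theta$ such that every fluid limit with $\bar X(0)=1$ and arrival rates $\blam$ satisfies
\begin{equation}\label{eq:drain}
\bar X(\Theta)\le1/4 .
\end{equation}

\emph{Slope zero.} By (F1) and (F3), a tunnel with $\bar F_e>0$ receives nothing and emits at rate at least $1$. So all tunnels are empty from time $1$ on, and then $\mu_e^c=\phi_e^c$. The same two rules give
\[
\frac{d}{dt}\frac{\|q\|^2}2=\sum_{i,c}\lambda_i^cq_i^c-\sum_e\Rmin_ew_e\le-\epsilon\sum_{i,c}q_i^c\le-\epsilon\|q\|.
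\]
For the first inequality, multiply \eqref{eq:region} by $q_i^c$ and sum. Hence $\bar X(\Theta)=0$ for a constant $\Theta$.

\emph{Small slopes.} Keep this $\Theta$, and suppose that \eqref{eq:drain} fails for a sequence of fluid limits whose slopes tend to zero. They are uniformly Lipschitz, so a subsequence converges. Rules (F1) and (F3) consist of a rate bound and of statements that a strict inequality between continuous functions forces a certain rate. They therefore hold in the limit, with $\alpha=0$. The preceding argument used only these two rules, so the limit has $\bar X(\Theta)=0$. This is a contradiction.

\emph{One session, any slope.} Let $U=\{i:q_i>0\}$. A tunnel from outside $U$ into $U$ receives nothing, by (F1). A tunnel leaving $U$ emits at full rate, by (F3). So the fluid in $U$ and in the tunnels with an end in $U$ changes at rate
\[
\sum_{i\in U}\lambda_i-\sum_{e\text{ leaving }U}\Rmin_e\le-\epsilon|U|,
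\]
where we summed \eqref{eq:region} over $U$. Levels outside $U$ have derivative zero. Any other tunnel has $w_e=0$, so it is empty or drains at rate at least $1$. Hence $\bar X$ falls at rate at least $\min\{\epsilon,1\}$ while it is positive, and \eqref{eq:drain} follows.

\emph{From the fluid limit to stability.} This step follows \cite{DaiMeyn}. By \eqref{eq:drain} and compactness, there is $\zeta>0$ such that for large $n$, if $X(u)=n$ and the arrivals are $\zeta$-typical, then $X(u+\lceil\Theta n\rceil)\le n/2$. Whatever the arrivals, $X=O(n)$ during these slots.

Put $u_0=0$ and $u_{k+1}=u_k+\lceil\Theta\max\{X(u_k),1\}\rceil$. By \eqref{eq:hoeffding},
\[
\E X(u_{k+1})^2\le\tfrac12\,\E X(u_k)^2+C
\]
for a constant $C$, so $\E X(u_k)^2$ is bounded. The sum of $X(t)$ over $u_k\le t<u_{k+1}$ is $O(1+X(u_k)^2)$. The first $\tau$ of these rounds cover the first $\tau$ slots. Hence $\sum_{t<\tau}\E X(t)=O(\tau)$.\hfill$\square$

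\section{Proof of Theorem~\ref{th:low}}\label{app:low}

Let one session cross the tunnel. Let $T_1\le(M+1)R-2$ be the eventual value of $T$. The tunnel backlog never exceeds $F_1=\max_wT(w)+R+1$. Put $L=F_1+T_1+M+2$. Consider a block of $L$ slots that starts with so large a backlog that, throughout the block, the router has enough packets and the threshold equals $T_1$.

Suppose that the tunnel emits $R$ packets in every slot of the block. Then $F$ falls by $R$ per slot while $F>T_1$, and it rises by exactly $1$ while $F\le T_1$. So within $F_1+T_1+1$ slots it equals $T_1+1$. One slot later it equals $T_1+1-R<MR$. By \eqref{eq:minplus}, only these packets can leave during the next $M$ slots, which is a contradiction. Thus every such block delivers at most $LR-1$ packets.

Let the arrivals be batches of $2R$ packets with mean $R-1/(2L)$ per slot. This rate is strictly feasible. While the backlog is large, its increments over successive blocks dominate those of a random walk with bounded steps and drift $1/2$. Any given backlog is exceeded with positive probability. So with positive probability the backlog grows linearly, and the system is unstable.\hfill$\square$

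\end{document}
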